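\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cop}{cop}
\DeclareMathOperator{\aut}{aut}

\title{From Global Alignment to Graph Embedding:\\
A Sharp Compression Threshold for Correlated Sparse\\
Random Graphs of Mean Degree at Least 7}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
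\maketitle

\begin{abstract}
Global graph kernels compare two graphs by aligning their nodes. Their scalable versions replace the alignment by a short embedding of each graph, and it has been unclear how much is lost in this step. In this paper, we answer the question for the task of recognizing a noisy, relabeled copy of an Erd\H{o}s--R\'enyi graph with constant mean degree $\lambda\ge 7$ and constant edge correlation $\rho$. When both graphs are available in full, the task is known to be solvable for $\lambda\rho>1$. We show that embeddings have a different threshold, the Kesten--Stigum line $\lambda\rho^2=1$. Above it, an explicit embedding with $n^{1-c}$ bits and a positive-definite kernel on the embeddings succeed with high probability. Below it, every embedding with at most $n/(\log n)^A$ bits fails, for a constant $A=A(\lambda,\rho)$, even with unlimited computation and even if only one of the two graphs is compressed. In fact, such an embedding is asymptotically no more powerful than counts of small subgraphs. Hence for $1/\lambda<\rho<1/\sqrt{\lambda}$, global structure identifies the copy, but an embedding that exploits it must be as long as the graph itself, up to logarithmic factors.
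\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Deciding whether two graphs are similar is a basic step in graph classification and retrieval. It is difficult because the nodes of different graphs do not come with a correspondence. Graph kernels deal with this in two ways.

One family counts local patterns such as walks, graphlets and subtrees \cite{gfw,graphlet,wl}. These counts need no correspondence, but they say little about the structure of a graph at large distances. A second family searches for a correspondence between the nodes of each pair of graphs \cite{joh,nik}. It can see global structure, but it keeps a description of every node and solves one alignment problem per pair.

Wu et al.~\cite{rge} proposed to combine the advantages of both. Their random graph embedding (RGE) aligns each graph with $R$ small random graphs and keeps only the $R$ resulting scores. The premise is that a short vector, computed from one graph at a time, can retain the global information that local patterns miss. Their convergence theorem shows that RGE approximates its own limiting kernel. It leaves open whether RGE, or any other short embedding, retains what a direct comparison of the two graphs would find.

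We study this premise in the standard probabilistic model of graph alignment. Two random graphs on $n$ nodes with constant mean degree $\lambda$ are either independent, or have edge correlation $\rho$ under a hidden relabeling. The goal is to tell which, with vanishing error. An embedding is an \emph{arbitrary} map from graphs to bit strings, so our lower bound covers spectral features, transport features and neural networks alike, provided their output is stored with finite precision.

Our contributions are the following (see also Table~\ref{tab:phases}).
\begin{itemize}
\item We construct an embedding with $n^{1-c}$ bits, $c=c(\lambda,\rho)>0$, and a positive-definite (p.d.) kernel on it that solve the task whenever $\lambda\rho^2>1$ (Theorem~\ref{thm:upper}). We do not claim that this kernel can be evaluated in polynomial time.
\item We prove that if $\lambda\ge7$ and $\lambda\rho^2<1$, then no embedding with $n/(\log n)^{A}$ bits solves the task, where $A=A(\lambda,\rho)$ (Theorem~\ref{thm:lower}(a)). No computational assumption is used. The whole graph takes $O(n\log n)$ bits, so the bound is optimal up to logarithmic factors wherever the task is solvable.
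\item In the same range, we show that every test built on such an embedding is matched, to any fixed accuracy, by a test that uses only counts of subgraphs of bounded size (Theorem~\ref{thm:lower}(b)).
\item We deduce, again in this range, a nearly linear lower bound on the length of RGE and an upper bound on the margin of every bounded p.d.\ graph kernel (Section~\ref{sec:consequences}).
\end{itemize}

\begin{table}[h]
\centering
\caption{Recognizing a correlated copy with vanishing error, for constant $\lambda\ge7$.}
\label{tab:phases}
\smallskip
\begin{tabular}{lll}
\hline
Correlation & Both graphs in full \cite{dd,feng} & Bits per embedding (this paper)\\
\hline
$\rho<1/\lambda$ & impossible & ---\\
$1/\lambda<\rho<1/\sqrt\lambda$ & possible & between $n/(\log n)^A$ and $O(n\log n)$\\
$\rho>1/\sqrt\lambda$ & possible & at most $n^{1-c}$\\
\hline
\end{tabular}
\end{table}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
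\section{Related Work}

We first review the limits known for graph kernels and for correlated random graphs, and then credit the tools that our proofs borrow.

\subsection{Graph Kernels and Correlated Random Graphs}

G\"artner, Flach and Wrobel \cite{gfw} showed that computing a kernel that separates all non-isomorphic graphs is at least as hard as graph isomorphism. That obstacle is computational, since a short random hash of a canonical form recognizes an exact copy. The obstacle studied here is caused by noise and persists with unlimited computation. The analyses of RGE \cite{rge} and of its parent framework D2KE \cite{d2ke} give upper bounds on the number of features needed to approximate a given kernel.

The correlated Erd\H{o}s--R\'enyi model is due to Pedarsani and Grossglauser \cite{pg}, and the testing problem was studied in \cite{bclss,wxy}. At constant degree, testing with vanishing error is possible if $\lambda\rho>1$ \cite{dd}. It is also possible if $\rho^2>\alpha\approx0.338$, Otter's constant, by comparing signed tree counts \cite{mwxy}. Feng \cite{feng} showed that it is impossible if $\lambda\rho<1$ and $\rho^2<\alpha$. For $\rho^2<\alpha$, Ding, Du and Li \cite{ddl} showed that low-degree polynomials do not strongly separate the hypotheses. Huang and Yang \cite{hy} studied testing from sampled subgraphs. Chen and Li \cite{cl} showed, under a treewidth condition, that low-degree indistinguishability of a planted subgraph implies true indistinguishability after noise. In the region where testing is possible, these lower bounds restrict the form of the statistic or of the observation. We restrict only the length of the embedding. To our knowledge, the line $\lambda\rho^2=1$ has not previously been identified as a threshold for this problem. It is familiar from branching processes \cite{ks} and from community detection \cite{mns,blm}.

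\subsection{Tools from Communication Complexity and Graph Theory}

Testing independence from a compressed message goes back to Ahlswede and Csisz\'ar \cite{ac}; see also \cite{hlps}. In those works the two samples are already aligned. Our Lemma~\ref{lem:cells} is the standard decomposition of a source of high entropy into fixed and nearly uniform coordinates \cite{unruh,glmwz,cdgs}, applied to vertex neighborhoods. Lemma~\ref{lem:plain} uses the Fourier expansion of \cite{mwxy} and the idea from \cite{ddl} of discarding subgraph counts that vanish on a truncation event. A similar sum over forests appears in \cite{feng}. The growth rate $\sqrt\lambda$ in Lemma~\ref{lem:typical} is the analogue of Kahale's bound for small sets in Ramanujan graphs \cite{kahale} and of the non-backtracking estimates in \cite{blm}; we give an elementary proof. The construction in Section~\ref{sec:upper} combines three known devices: rare common subgraphs \cite{bclss}, high-degree anchors \cite{bes}, and long paths to anchors \cite{mx}.

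%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Correlated Graphs, Embeddings and Cores}

This section defines the task and introduces the two objects used in both of our proofs, thinned graphs and their cores.

\subsection{Embeddings of Correlated Graphs}

Fix $\lambda>1$ and $0<\rho<1$, and put $q=\lambda/n$ and $\mu=\lambda\rho^2$. Under $\QQ$, the graphs $G$ and $H$ are independent samples of $\GG(n,q)$. Under $\PP$, we first draw $(G,H_0)$ so that, independently for each pair of vertices, the two edge indicators have mean $q$ and correlation coefficient $\rho$. We then set $H=\pi H_0$ for an independent uniform permutation $\pi$ of $[n]$. Both laws are symmetric in $G$ and $H$. Limits are taken as $n\to\infty$, and w.h.p.\ means with probability $1-o(1)$.

A \emph{$B$-bit embedding} is any map $Z$ from graphs on $[n]$ to a set of size at most $2^B$. A \emph{test} is a function $\psi$ with values in $[0,1]$, read as the probability of declaring the graphs correlated. Its power is $\EE_\PP\psi$ and its false-alarm rate is $\EE_\QQ\psi$. It \emph{succeeds} if these tend to $1$ and $0$. Our upper bound uses a test $\psi(Z(G),Z(H))$, while our lower bound allows any test $\psi(Z(G),H)$. The lower bound is uniform in $Z$ and $\psi$. By conditioning and averaging, it therefore also covers random features and training data that are independent of $(G,H)$.

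We write $v(F)$ and $e(F)$ for the numbers of vertices and edges of a graph $F$. The number of subgraphs of $G$ isomorphic to $F$ is $\cop(F,G)$, and $\cop_n(F)$ is this number for the complete graph on $[n]$. The \emph{graphlet vector} $\bc_t(G)$ lists $\cop(F,G)$ for all $F$ with at most $t$ edges and no isolated vertices.

\subsection{Thinning and Cores}

Define $q>q_1>q_2$ by
\[
\frac{q_i}{1-q_i}=\rho^{\,i}\,\frac{q}{1-q},\qquad\text{so that}\quad nq_1\to\lambda\rho,\quad nq_2\to\mu .
\]
Obtain $C$ from $G$ by keeping each edge with probability $q_1/q$, and obtain $O$ from $C$ by keeping each edge with probability $q_2/q_1$. The squared correlation of two nested indicators is the ratio of their odds. So the edge correlation is $\sqrt\rho$ between $G$ and $C$, $\sqrt\rho$ between $C$ and $O$, and $\rho$ between $G$ and $O$. We may therefore realize $H_0$ as a conditionally independent copy of $G$ given $C$. In particular, $C\subseteq G\cap H_0$.

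For a set $T$ of vertex pairs, let $\chi_T$ be the product of the standardized edge indicators in $T$, each graph being standardized by its own density. These functions form an orthonormal basis, and
\begin{equation}\label{eq:fourier}
\EE[\chi_T(H_0)\mid G,C]=\EE[\chi_T(O)\mid G,C]=\rho^{|T|/2}\chi_T(C),
\qquad
\EE[\chi_T(G)\mid O]=\rho^{|T|}\chi_T(O).
\end{equation}

The \emph{excess} of a graph $K$ is $e(K)-v(K)$. A \emph{core} is a graph, possibly empty, in which every vertex has degree at least two and every component has positive excess. The \emph{core of a graph} is what remains after deleting the components of nonpositive excess and then repeatedly deleting leaves. This does not decrease the excess.

\begin{lemma}\label{lem:count}
Fix a graph $F$, possibly empty, with vertices in $[n]$. The number of cores $K\supseteq F$ with vertices in $[n]$ and $k$ edges that add $k'$ edges and $k'-m'$ vertices to $F$ is at most
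\[
n^{k'-m'}\binom{k+2m'}{2m'}(2k)^{m'}.
\]
\end{lemma}

All lemmas are proved in Appendix~\ref{app:lemmas}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A Sharp Threshold for Scalable Graph Embedding}

We first construct a sublinear embedding above the line $\lambda\rho^2=1$. We then prove the lower bound below the line and apply it to RGE.

\subsection{A Sublinear Embedding above the Threshold}\label{sec:upper}

Assume $\lambda\rho>1$ and define
\[
\sigma=\frac{\log(1/\rho)}{\log(\lambda/\rho)}<\frac12 .
\]
Note that $3\sigma<1$ if and only if $\lambda\rho^2>1$. Fix $0<\gamma<\frac12-\sigma$ and put $\zeta=2\sigma+\gamma$. Algorithm~\ref{alg:hub} keeps the short paths between vertices of high degree.

\begin{algorithm}[h]
\caption{Hub Path Embedding}\label{alg:hub}
\begin{algorithmic}[1]
\Statex \textbf{Input:} a graph $G$ on $[n]$ and the parameters $\lambda,\rho,\gamma$.
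\Statex \textbf{Output:} an unlabeled graph $Z(G)$.
\State Let $D$ be the least integer with $D!\ge n^{1-\zeta}$. Call a vertex of degree at least $D$ a hub.
\State Let $h=\lfloor (1-\gamma)\log n/(2\log(\lambda/\rho))\rfloor$ and $\ell=2h+1$.
\State Form the union of all paths with at most $\ell$ edges between two distinct hubs.
\State Return its isomorphism type if it has at most $\min\{n^{3\sigma+2\gamma},\lambda n\}$ edges, and the empty graph otherwise.
\end{algorithmic}
\end{algorithm}

Let $\mathcal K$ be the set of isomorphism types of cores whose excess $m$ satisfies $1\le m\le n^\zeta$ and which have at most $(\ell+1)m$ edges. Define
\begin{equation}\label{eq:kernel}
\kk(G,H)=\sum_{K\in\mathcal K}\one[K\subseteq Z(G)]\;\one[K\subseteq Z(H)],
\end{equation}
with containment up to isomorphism. This is an inner product, so it is p.d.

\begin{theorem}\label{thm:upper}
Let $\lambda\rho>1$ and $0<\gamma<\frac12-\sigma$. The embedding of Algorithm~\ref{alg:hub} has $O(\min\{n^{3\sigma+2\gamma},n\}\log n)$ bits. W.h.p., $\kk(G,H)=0$ under $\QQ$ and $\kk(G,H)\ge1$ under $\PP$.
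\end{theorem}

\begin{proof}
An edge list gives the bound on the length. We have $D=o(\log n)$ and $D!=n^{1-\zeta+o(1)}$. Up to constant factors, $\lambda^\ell=n^{(1-\gamma)(1-\sigma)}$ and $(\lambda\rho)^\ell=n^{(1-\gamma)(1-2\sigma)}$.

\emph{The size cap is rarely reached.} Each end of a path between hubs has at least $D-2$ neighbors other than its neighbor on the path and the opposite end. So the expected number of edges formed in line 3 is at most
\[
\sum_{i\le\ell} i\,n^{i+1}q^i\Big(\frac{\lambda^{D-2}}{(D-2)!}\Big)^2
=n^{3\sigma+2\gamma-\gamma(1-\sigma)+o(1)} .
\]
By Markov's inequality, and since $e(G)\le\lambda n$ w.h.p., the cap is w.h.p.\ not exceeded for either graph.

\emph{Independent graphs.} A given graph with $k$ edges and excess $m$ has a copy in $H$ with probability at most $n^{k-m}q^k$. By Lemma~\ref{lem:count} with $F$ empty,
\[
\EE_\QQ\,\kk\le\sum_{1\le m\le n^\zeta}\ \sum_{k\le(\ell+1)m}\binom{k+2m}{2m}(2k)^m\lambda^{2k}n^{-2m}
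\le\sum_{m\ge1}\big(n^{\zeta-2+o(1)}\lambda^{2\ell}\big)^m .
\]
The base is $n^{-\gamma(1-2\sigma)+o(1)}$, so the sum tends to zero.

\emph{Correlated graphs.} Fix a small $\theta>0$. We may couple $C$ so that it contains three independent Erd\H{o}s--R\'enyi graphs $C_1,C_2,C_3$ with edge probabilities $\theta/n$, $(\lambda\rho-3\theta)/n$ and $\theta/n$. The vertices in one half of $[n]$ have independent $C_1$-degrees into the other half, and each of these degrees is at least $D$ with probability $n^{\zeta-1-o(1)}$. Hence w.h.p.\ there are disjoint sets $X_0,Y_0$ of size $u_0=\lceil n^{\zeta-\theta}\rceil$, determined by $C_1$, whose vertices are hubs in both $G$ and $H_0$.

Grow vertex-disjoint forests of depth $h$ from $X_0$ and $Y_0$ in $C_2$. From a layer of size $u_i$, keep $u_{i+1}=\lceil(\lambda\rho-4\theta)u_i\rceil$ of its unused neighbors, with one parent edge each. In total $O(n^{1/2+\sigma+\gamma})=o(n)$ vertices are used. Each step examines new pairs, so the number of available neighbors is binomial with mean $(\lambda\rho-3\theta-o(1))u_i$. By Chernoff's bound all $2h$ steps succeed w.h.p.

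The number of $C_3$-edges between the two last layers is binomial with mean $\theta u_h^2/n\ge u_0\,n^{2\sigma\gamma-O(\theta)}$. For small $\theta$ it is w.h.p.\ at least $2(\ell+1)u_0$. Take that many of these edges and extend each through the forests to a path of length $\ell$ between hubs. The union of these paths is a forest with at most $2u_0$ components together with $2(\ell+1)u_0$ further edges. Its core has at most $2\ell(\ell+1)u_0$ edges, and has excess between $2\ell u_0$ and $2(\ell+1)u_0\le n^\zeta$. This core belongs to $\mathcal K$ and occurs in both embeddings.
\end{proof}

\subsection{Incompressibility below the Threshold}

Now assume $\rho^2<\min\{1/\lambda,1/7\}$. We fix a small $\epsilon>0$ depending on $\lambda$ and $\rho$, and then a large constant $A_0$. Put
\[
N=\lfloor n/(\log n)^{A_0}\rfloor,\qquad L=\lceil\log^2n\rceil .
\]

The proof has the following outline. A short embedding pins down the edges at a small set of vertices and says little about any other small set. Inside a small set, the number of paths grows only like $\sqrt\lambda$ per step. Since $\rho\sqrt\lambda<1$, no long pinned path survives in the common graph $C$. By \eqref{eq:fourier}, the second moment of the likelihood of $H$ can be computed on $O$ instead. Since $\lambda\rho^2<1$, the graph $O$ is subcritical. We control its trees by a dimension count, and we use the first two facts to show that its core contributes a vanishing amount.

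We begin with the properties of a typical graph. Let $\cF(f,s)$ be the set of isomorphism types of graphs that have $f$ edges, contain no path with $L$ edges, and are subdivisions of a multigraph with at most $2s$ vertices and at most $3s$ edges. Loops and isolated vertices are allowed in the multigraph. Put $\nu(f,s)=(8L)^{3s}\binom{f+3s}{3s}$.

\begin{lemma}\label{lem:typical}
We have $|\cF(f,s)|\le\nu(f,s)$. If $A_0$ is large enough in terms of $\epsilon$ and $\lambda$, then w.h.p.\ $G$ is \emph{typical}, meaning that:
\begin{enumerate}
\item[(T1)] Its maximum degree is at most $c_\lambda\log n$, for a constant $c_\lambda$.
\item[(T2)] For every $W\subseteq[n]$ with $|W|\le N$ and every $i\ge0$, the induced graph $G[W]$ has at most $N(\log n)^2\big((1+\epsilon)\sqrt\lambda\big)^i$ paths with $i$ edges.
\item[(T3)] For all $f\ge0$, $s\ge1$ and all $F\in\cF(f,s)$, if $F$ has $p$ components then
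\[
\cop(F,G)\le \nu(f,s)^2(f+1)^2(\log n)^s\,\lambda^fn^{v(F)-f}/p!\,.
\]
\end{enumerate}
\end{lemma}

For $U\subseteq[n]$, let $G_U$ record the status of all pairs that meet $U$.

\begin{lemma}\label{lem:cells}
Let $Z$ be a $B$-bit embedding. Apart from a set of probability at most $1/n$, the typical graphs can be partitioned into \emph{cells} with the following properties. On a cell $\cA$, the embedding has a constant value $z$, and $\PP(Z=z)\ge2^{-B}/n$. There is a set $U$ with $(1+\epsilon)^{|U|}\le n2^B$ such that $G_U$ has a constant value $u$ on $\cA$. For every $V\subseteq[n]$ and every nonnegative function $Y$ of $G_V$,
\begin{equation}\label{eq:dense}
\EE[Y\mid\cA]\le(1+\epsilon)^{|V|}\,\EE[Y\mid G_U=u].
\end{equation}
\end{lemma}

The next lemma bounds the contribution of trees, even when all of $G$ is known. Let $V_0\subseteq V\subseteq[n]$, and let $\Gamma$ consist of all pairs in $V$ except possibly some pairs inside $V_0$. Let $G'$ and $O'$ be the restrictions of $G$ and $O$ to $\Gamma$, and put
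\[
\Lambda(g,\omega)=\PP(O'=\omega\mid G'=g)/\PP(O'=\omega).
\]
Let $\bar\Lambda(g,\omega)$ be the average of $\Lambda(g,\tau\omega)$ over the permutations $\tau$ of $V$ that fix $V_0$ pointwise. Call $\omega\subseteq\Gamma$ \emph{plain} if every component that meets $V_0$ is a tree with exactly one vertex in $V_0$, and every other component has at most one cycle.

\begin{lemma}\label{lem:plain}
There is an absolute constant $c_0$ such that, for $\rho^2<1/7$,
\[
\sum_{\omega\ \mathrm{plain}}\PP(O'=\omega)\;\EE\,\bar\Lambda(G',\omega)^2\le c_0\,(5/4)^{|V_0|}.
\]
\end{lemma}

These lemmas lead to the main estimate, which is proved in Appendix~\ref{app:prop}.

\begin{proposition}\label{prop:main}
Let $\lambda>1$ and $\rho^2<\min\{1/\lambda,1/7\}$, and let $Z$ have $B\le N/\log^2n$ bits. There is an event $\cE$ with $\PP(\cE)=1-o(1)$ such that the densities $h_z$ of the measures $\PP(H\in\cdot\,,\ \cE\mid Z(G)=z)$ with respect to $\GG(n,q)$ are invariant under relabeling and satisfy
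\[
\sum_z\PP(Z=z)\,\|h_z\|_2^2\le c_0+o(1).
\]
Both error terms are uniform in $Z$.
\end{proposition}

\begin{theorem}\label{thm:lower}
Let $\lambda>1$ and $\rho^2<\min\{1/\lambda,1/7\}$. There is a constant $A=A(\lambda,\rho)$ such that the following hold uniformly over all embeddings $Z$ with at most $n/(\log n)^A$ bits and all tests $\psi(Z(G),H)$.
\begin{enumerate}
\item[(a)] $\EE_\PP\psi\le\sqrt{c_0\,\EE_\QQ\psi}+o(1)$. In particular, no such test succeeds.
\item[(b)] For every $\delta>0$ there is $t=t(\lambda,\rho,\delta)$ such that, for all large $n$, some test $\psi'(\bc_t(G),\bc_t(H))$ satisfies $\EE_\QQ\psi'=\EE_\QQ\psi$ and $|\EE_\PP\psi'-\EE_\PP\psi|\le\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $\tilde\rho>\rho$ that still satisfies the hypothesis. Let $A=A_0+3$, where $A_0$ is large enough for both $\rho$ and $\tilde\rho$.

(a) By Proposition~\ref{prop:main} and the Cauchy--Schwarz inequality,
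\[
\EE_\PP\psi\le\PP(\cE^c)+\sum_z\PP(Z=z)\langle h_z,\psi(z,\cdot)\rangle
\le o(1)+\sqrt{(c_0+o(1))\,\EE_\QQ\psi^2},
\]
and $\psi^2\le\psi$.

(b) Apply Proposition~\ref{prop:main} at correlation $\tilde\rho$, obtaining an event $\cE$ and densities $\tilde h_z$. Put $\kappa=\rho/\tilde\rho$. Resampling each pair of the second graph with probability $1-\kappa$ yields the model with correlation $\rho$. It turns $\tilde h_z$ into a density $h_z$ whose Fourier coefficient at $T$ is multiplied by $\kappa^{|T|}$. The part of $h_z$ of degree at most $t$ is an invariant polynomial, so it is a function of $\bc_t(H)$. The rest has norm at most $\kappa^{t}\|\tilde h_z\|_2$.

Let $\psi_1(z,H)=\EE_\QQ[\psi(z,H)\mid\bc_t(H)]$. It has the same false-alarm rate as $\psi$. For each $z$, the difference $\psi-\psi_1$ is bounded by $1$ and is orthogonal to every function of $\bc_t(H)$. Therefore
\[
|\EE_\PP\psi-\EE_\PP\psi_1|\le\PP(\cE^c)+\kappa^t\sum_z\PP(Z=z)\|\tilde h_z\|_2\le\kappa^t\sqrt{c_0}+o(1).
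\]
Now $\psi_1$ is a function of $G$ and of $\bc_t(H)$, and $\bc_t$ is an embedding with $O_t(\log n)$ bits. Repeating the argument with $G$ and $H$ exchanged gives $\psi'$, at the same additional cost. It remains to choose $t$ with $2\kappa^t\sqrt{c_0}<\delta$.
\end{proof}

When $\lambda\ge7$, the hypothesis of Theorem~\ref{thm:lower} is simply $\lambda\rho^2<1$. Taking $\gamma$ small in Theorem~\ref{thm:upper}, we obtain the threshold.

\begin{corollary}\label{cor:threshold}
Fix $\lambda\ge7$ and $0<\rho<1$. If $\lambda\rho^2>1$, then a test succeeds from embeddings of both graphs with $n^{1-c}$ bits, for some $c>0$. If $\lambda\rho^2<1$, then no test succeeds from an embedding of $G$ with $n/(\log n)^A$ bits together with all of $H$.
\end{corollary}

\subsection{Consequences for Random Graph Embedding}\label{sec:consequences}

Suppose that RGE uses $R$ features, each stored with $b$ bits, and that its random graphs are drawn independently of the pair being compared. Under the hypothesis of Theorem~\ref{thm:lower}, it is matched by graphlet counts unless $Rb>n/(\log n)^A$. This holds for every choice of node embedding, transport distance and distribution of random graphs. With polylogarithmic precision, the cost $O(Rn\log n)$ per graph given in \cite{rge} then becomes quadratic up to logarithmic factors. The exact kernel of \cite{rge}, like any bounded p.d.\ kernel, is limited as follows.

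\begin{corollary}
Assume the hypothesis of Theorem~\ref{thm:lower}. Let $\kk_n$ be p.d.\ kernels on graphs on $[n]$ with $\kk_n(G,G)\le1$ for all $G$. Suppose that w.h.p.\ $\kk_n(G,H)\le a_n$ under $\QQ$ and $\kk_n(G,H)\ge a_n+\Delta_n$ under $\PP$. Then $\Delta_n\le(\log n)^A/\sqrt n$ for all large $n$.
\end{corollary}

\begin{proof}
Add two coordinates to the feature space to write $\kk_n(G,H)=\langle x(G),y(H)\rangle$ with unit vectors $x(G)$ and $y(H)$. Let $Z(G)$ record the signs of $B=\lfloor n/(\log n)^A\rfloor$ independent Gaussian projections of $x(G)$. Each sign differs from the corresponding sign for $y(H)$ with probability proportional to $\arccos\kk_n(G,H)$ \cite{charikar}. If the conclusion fails along a subsequence, then $B\Delta_n^2\to\infty$ along it. By Chebyshev's inequality, thresholding the number of disagreements then succeeds. This contradicts Theorem~\ref{thm:lower}(a).
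\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion and Future Work}

For correlated random graphs of constant mean degree at least $7$, we have located the point at which a short embedding can replace a direct comparison of two graphs. Above the line $\lambda\rho^2=1$, a polynomially small part of each graph suffices. Below it, every embedding shorter than the graph by a suitable polylogarithmic factor is matched by local patterns. Several questions remain: i) we do not treat the critical case $\lambda\rho^2=1$, and we do not know whether the exponent $3\sigma$ above the line is optimal; ii) the constant $7$ comes from our estimates, although some restriction is necessary because tree counts succeed for $\rho^2>\alpha$ \cite{mwxy}, and we conjecture that the threshold is $\rho^2=\min\{1/\lambda,\alpha\}$ in general; iii) our lower bound does not cover interactive protocols.

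\appendix
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of Lemmas \ref{lem:count}--\ref{lem:plain}}\label{app:lemmas}

Throughout the appendices, $n$ is sufficiently large.

\subsection{Proof of Lemma \ref{lem:count}}

Put $v'=k'-m'$. There are at most $n^{v'}/v'!$ choices for the new vertices. Let $d_x$ be the number of new edges at a vertex $x$ of $K$. The numbers $d_x$ for old vertices and $d_x-2$ for new vertices are nonnegative and sum to $2m'$. Since $v(K)\le k$, there are at most $\binom{k+2m'}{2m'}$ such sequences. By pairing half-edges, each sequence is realized by at most $(2k'-1)!!/\prod_xd_x!\le2^{k'}k'!/2^{v'}$ graphs. Multiply these bounds and use $k'!/v'!\le k^{m'}$. \qed

\subsection{Proof of Lemma \ref{lem:typical}}

\paragraph{Counting $\cF(f,s)$, and (T3).}
Take $F\in\cF(f,s)$ with an ordering of its components, and run depth-first search on its multigraph in that order. The search forest is a plane forest with at most $2s$ vertices, for which there are at most $4^{2s}$ choices. Its depth is less than $L$, because $F$ has no path with $L$ edges. Every other edge joins a vertex to itself or to an ancestor. These edges form a multiset of size at most $3s$ from at most $2sL$ positions, giving at most $\binom{2sL+3s}{3s}\le(3L)^{3s}$ choices. The subdivision lengths have at most $\binom{f+3s}{3s}$ choices.

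Thus at most $\nu(f,s)$ ordered lists of component types occur. This bounds $|\cF(f,s)|$. A graph with $p$ components gives at least $p!/\aut(F)$ distinct lists, so also $\aut(F)\ge p!/\nu(f,s)$. Hence $\EE\cop(F,G)\le\nu(f,s)\lambda^fn^{v(F)-f}/p!$. By Markov's inequality and a union bound, (T3) fails with probability at most $\sum_{f\ge0,s\ge1}(f+1)^{-2}(\log n)^{-s}=o(1)$.

\paragraph{Balls, and (T1).}
The number of vertices at distance $i$ from a given vertex is dominated by the size $X_i$ of generation $i$ in a branching process with $\mathrm{Bin}(n,q)$ offspring. Put $\theta_0=1$ and $\theta_i=\log(1+\theta_{i-1}/\lambda)$. Then $\EE e^{\theta_iX_i}\le\EE e^{\theta_{i-1}X_{i-1}}\le e$. Also $1/\theta_i\le1+\lambda/\theta_{i-1}$, so $1/\theta_i=O(\lambda^i)$. Since $\PP(\theta_iX_i>3\log n)\le e/n^3$, w.h.p.
\begin{equation}\label{eq:balls}
\text{every ball of every radius $i$ has $O(\lambda^i\log n)$ vertices.}
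\end{equation}
This gives (T1).

\paragraph{Small sets are sparse.}
Put $\eta=4\log(e^2\lambda)/\log(n/N)$. For $v\le N$ and $m=\lfloor\eta v\rfloor+1$, the probability that some $v$ vertices span $v+m$ edges is at most
\[
\Big(\frac{en}{v}\Big)^v\Big(\frac{e\lambda v}{2n}\Big)^{v+m}
\le(e^2\lambda)^{v+m}\Big(\frac Nn\Big)^m\le\Big(\frac Nn\Big)^{m/2}.
\]
Each $m\ge1$ arises from at most $1+1/\eta$ values of $v$, so the sum over $v$ tends to zero. Thus w.h.p.
\begin{equation}\label{eq:sparse}
\text{every subgraph with $v\le N$ vertices has at most $(1+\eta)v$ edges.}
\end{equation}

\paragraph{Deduction of (T2).}
Assume \eqref{eq:balls} and \eqref{eq:sparse}, fix $W$, and put $r=\lfloor1/(7\eta)\rfloor$. Two vertices are joined by at most two paths of length at most $r$. Indeed, the union of three such paths has positive excess and at most $3r<1/\eta$ vertices, contrary to \eqref{eq:sparse}. So for $i\le r$, only $O(\lambda^i\log n)$ paths of length $i$ start at any vertex.

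By \eqref{eq:sparse} and the max-flow min-cut theorem, the edges of $G[W]$ can be shared between their endpoints so that no vertex receives more than $1+\eta$. That is, there are numbers $x(u,v)\ge0$ with $x(u,v)+x(v,u)=1$ on each edge and $\sum_vx(u,v)\le1+\eta$. The \emph{value} of a directed path $v_0\cdots v_a$ with $a\ge1$ is $x(v_{a-1},v_a)$. If a path has value $y$, the values of its one-step extensions sum to at most $1+\eta-(1-y)=y+\eta$.

Call a path \emph{rising} if it has no edges or has value at least $1/2$. At most two rising paths of a given length $a\le r$ start at any vertex. Suppose there were three, and let $\Sigma_j$ be the sum of the values of their distinct prefixes of length $j$. Then $\Sigma_1\le1+\eta$ and $\Sigma_{j+1}\le\Sigma_j+3\eta$. This gives $3/2\le\Sigma_a\le1+3r\eta<3/2$, a contradiction.

For a path $v_0\cdots v_i$ with $i\le r$, let $a$ be the largest index for which $v_0\cdots v_a$ is rising. Then the reversed path $v_i\cdots v_a$ is also rising. Consider the $W\times W$ matrix that counts such paths by their endpoints, for fixed $i$ and $a$. Its row sums are $O(\lambda^{i-a}\log n)$ and its column sums are $O(\lambda^a\log n)$, so its operator norm is $O(\lambda^{i/2}\log n)$. Summing over $a\le r=O(\log\log n)$, the matrix that counts all paths of length $i\le r$ has norm at most $\lambda^{i/2}\log^2n$.

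Cut a path of arbitrary length $i$ into pieces of length $r$ and one remainder, and multiply the corresponding matrices. The number of such paths is at most $N\lambda^{i/2}(\log n)^{2+2i/r}$. Finally, $(\log n)^{2/r}\to(e^2\lambda)^{56/A_0}$, which is less than $1+\epsilon$ for large $A_0$. \qed

\subsection{Proof of Lemma \ref{lem:cells}}

Fix $z$, and let $\cR$ be the set of typical graphs with $Z=z$ that are not yet in a cell. As long as $\PP(\cR)\ge2^{-B}/n$, choose $(U,u)$ to maximize $(1+\epsilon)^{-|U|}\PP(\cR\mid G_U=u)$, and remove the nonempty cell $\cA=\cR\cap\{G_U=u\}$. Comparison with $U=\emptyset$ gives $(1+\epsilon)^{|U|}\le n2^B$. For any value $y$ of $G_V$ consistent with $u$, Bayes' rule and comparison with $U\cup V$ give
\[
\frac{\PP(G_V=y\mid\cA)}{\PP(G_V=y\mid G_U=u)}
=\frac{\PP(\cR\mid G_U=u,\ G_V=y)}{\PP(\cR\mid G_U=u)}\le(1+\epsilon)^{|V|}.
\]
This proves \eqref{eq:dense}. The remainders for the at most $2^B$ values of $z$ have total probability at most $1/n$. \qed

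\subsection{Proof of Lemma \ref{lem:plain}}

The sum is the squared Hilbert--Schmidt norm of the operator $\mathcal T:L^2(G')\to L^2(O')$ given by
\[
(\mathcal T\phi)(\omega)=\one[\omega\text{ plain}]\;\EE[\phi(G')\bar\Lambda(G',\omega)].
\]
It is the composition of three contractions. The first is conditional expectation given $O'$, which sends $\chi_T$ to $\rho^{|T|}\chi_T$ by \eqref{eq:fourier}. The second is averaging over $\tau$. The third is restriction to plain graphs. So $\mathcal T$ has norm at most $\rho^{i+1}$ on the span of the $\chi_T$ with $|T|>i$.

A polynomial of degree at most $i$ is sent by the first two maps to a linear combination of orbit sums $\sum_\tau\one[\tau T\subseteq\omega]$ with $|T|\le i$. Subgraphs of plain graphs are plain, so the third map kills this sum unless $T$ is plain. Let $a_i$ be the number of orbits of plain edge sets of size $i$. Then $\mathcal T$ is within $\rho^{i+1}$ in operator norm of an operator of rank at most $a_0+\dots+a_i$. Its singular values are therefore dominated by the sequence in which $\rho^i$ is repeated $a_i$ times, and
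\[
\|\mathcal T\|_{\mathrm{HS}}^2\le\sum_ia_i\rho^{2i}.
\]
An orbit is specified by one rooted tree for each vertex of $V_0$, together with a multiset of connected graphs with at most one cycle. Counting plane trees, each rooted tree contributes a factor of at most
\[
\sum_{i\ge0}\frac1{i+1}\binom{2i}{i}7^{-i}=\frac{7-\sqrt{21}}2<\frac54 .
\]
There are at most $2i^24^i$ connected graphs with $i\ge1$ edges and at most one cycle. So the multiset contributes at most $c_0=\prod_{i\ge1}(1-7^{-i})^{-2i^24^i}<\infty$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Proposition \ref{prop:main}}\label{app:prop}

We assume $(1+\epsilon)^2\mu<1$. The symbol $\Theta$ denotes a constant that depends only on $\epsilon,\lambda,\rho$ and tends to $1$ as $\epsilon\to0$. Its value may change from line to line.

\subsection{The Event $\cE$ and the Passage to the Thinned Graph}

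Take the cells of Lemma~\ref{lem:cells}. For a cell, let $S$ be the set of edges of $G$ that meet $U$, and let $W$ consist of $U$ and the endpoints of these edges. Both are constant on the cell. Since $|U|=O(N/\log^2n)$, property (T1) gives $|W|\le N$.

Let $\cE$ be the event that $G$ lies in a cell and $S\cap C$ has no path with $L$ edges. The cell is a function of $G$. So by (T2), given any $G$ in a cell, the second condition fails with probability at most
\[
N(\log n)^2\big((1+\epsilon)\sqrt\lambda\;q_1/q\big)^L=o(1).
\]
Hence $\PP(\cE)=1-o(1)$.

Let $g_z$ be the density of $\PP(\pi O\in\cdot\,,\ \cE\mid Z=z)$ with respect to $\GG(n,q_2)$. The event $\cE$ is determined by $(G,C)$. Thus $h_z$ and $g_z$ are invariant under relabeling, and by \eqref{eq:fourier} they have the same Fourier coefficients. It suffices to bound
\begin{equation}\label{eq:target}
\sum_\omega\PP(O=\omega)\sum_z\PP(Z=z)\,g_z(\omega)^2 .
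\end{equation}

\subsection{Large Cores}

We have $\sum_z\PP(Z=z)g_z(\omega)\le1$. Also $g_z=0$ unless $\PP(Z=z)\ge2^{-B}/n$. So the inner sum in \eqref{eq:target} is at most $n2^B$. We claim that the core of $O$ has more than $N$ edges with probability $e^{-\Omega(N)}$. Since $B=o(N)$, it follows that such $\omega$ contribute $o(1)$ to \eqref{eq:target}.

Except with probability $n(nq_2)^N$, the graph $O$ has no path with $N$ edges. A core splits at its vertices of degree at least three into paths and cycles, which we call branches. Each branch then has at most $N$ edges. From a nonempty core we can delete between one and three branches and again have a core. If some component has excess one, we delete that component. Otherwise we delete a branch lying on a cycle, together with the pendant branch that this may create.

So if the core of $O$ has more than $N$ edges, then $O$ contains a core with $k\in(N,4N]$ edges. We use the elementary bound
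\begin{equation}\label{eq:binom}
\binom{k+i}{i}\le\epsilon^{-i}(1+\epsilon)^{k+i}.
\end{equation}
By Lemma~\ref{lem:count} with $F$ empty, the expected number of these cores is at most
\[
\sum_{k>N}\big((1+\epsilon)nq_2\big)^k\sum_{m\ge1}\Big(\frac{32N}{\epsilon^2n}\Big)^m=e^{-\Omega(N)}.
\]
This proves the claim. From now on, all cores have at most $N$ edges.

\subsection{Patterns}

A \emph{pattern} $J$, with vertices in $[n]$, consists of a core $K$, a subgraph $F\subseteq K$ that may have isolated vertices, and disjoint trees attached at the vertices of $K$ outside $F$. Some leaves outside $K$ may be \emph{marked}. The vertices of $F$ and the marked leaves are \emph{open}, and all other vertices of $J$ are \emph{closed}. We use the following parameters:
\begin{itemize}
\item $k=e(K)$, $m=k-v(K)$ and $f=e(F)$;
\item $j$ is the number of half-edges $(x,xy)$ of $K$ with $x\in V(F)$ and $xy\notin E(F)$, which we say \emph{leave} $F$;
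\item $a$ is the number of marked leaves, and $b$ is the number of closed vertices outside $K$.
\end{itemize}
Let $\cD_J$ be the set of graphs that contain $J$ and have no further edges at its closed vertices. We write $\PP(\cD_J)$ for $\PP(O\in\cD_J)$. We write $J\prec\omega$ if $\omega\in\cD_J$ and the core of $\omega$ is $K$.

Given $F\subseteq K\subseteq\omega$, consider the following \emph{exploration}. Start with the vertices of $K$ reached, and with those outside $F$ closed. Process the closed vertices in turn. For each, add its edges to vertices not yet reached, and declare each new vertex either marked or closed. If $K$ is the core of $\omega$, the possible outcomes are exactly the patterns $J\prec\omega$ with this $F$.

Give a pattern the weight
\[
w(J)=w(K,F)\,\epsilon^a(1-\epsilon)^b,\qquad w(K,F)=2^{-m}\epsilon^j(1+\epsilon)^{-2k}.
\]
Then
\begin{equation}\label{eq:weights}
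\sum_{J\prec\omega}w(J)\le1\qquad\text{for every }\omega.
\end{equation}
Indeed, $\epsilon^a(1-\epsilon)^b$ is the probability of the outcome $J$ when new vertices are marked independently with probability $\epsilon$. Moreover, $F$ is determined by the set of half-edges that leave it, together with one bit for each of the at most $m$ components of $K$. Hence $\sum_Fw(K,F)\le1$.

Say that $J$ \emph{fits} a cell if its open vertices lie in $W$, its closed vertices lie outside $W$, and $E(J)\cap S=E(F)$. It fits $G$ if $G$ lies in a cell that it fits. Call $J$ \emph{admissible} if $F$ has no path with $L$ edges. On $\cE$, some admissible $J\prec O$ fits $G$. To find it, take $F=(V(K)\cap W,\ E(K)\cap S)$ and mark exactly the new vertices that lie in $W$. Consequently, with sums over admissible patterns from here on,
\begin{equation}\label{eq:split}
g_z(\omega)\le\sum_{J\prec\omega}g_{z,J}(\omega),\qquad
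g_{z,J}(\omega)=\frac{\EE_\pi\,\PP(O=\pi\omega,\ \pi J\text{ fits }G\mid Z=z)}{\PP(O=\omega)} .
\end{equation}

\subsection{The Contribution of One Pattern}

Fix $J$. The set $\cD_J$ prescribes the edges of $J$ and all pairs at closed vertices. Let $\Gamma$ be the set of remaining pairs. This is the setting of Lemma~\ref{lem:plain}, with $V$ the set of all vertices that are not closed and $V_0$ the set of open vertices. If $J\prec\omega$, then the restriction $\omega'$ of $\omega$ to $\Gamma$ is plain, because $K$ is the whole core of $\omega$.

Put $y_J(G)=\PP(\cD_J\mid G)/\PP(\cD_J)$. For $\omega\in\cD_J$ we have
\[
\PP(O=\omega\mid G)/\PP(O=\omega)=y_J(G)\,\Lambda(G',\omega').
\]
In \eqref{eq:split}, we may compose $\pi$ with a uniform permutation that fixes $V(J)$ pointwise. This leaves $\pi J$ unchanged. Writing $G^\pi=\pi^{-1}G$, we get
\[
g_{z,J}(\omega)=\EE\big[\one[\pi J\text{ fits }G]\;y_J(G^\pi)\,\bar\Lambda((G^\pi)',\omega')\ \big|\ Z=z\big].
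\]
Define
\[
x_J=\max_{\text{cells }\cA}\ \frac{\EE_\pi\big[\one[\pi J\text{ fits }\cA]\;\PP(\cD_{\pi J}\mid\cA)\big]}{\PP(\cD_J)} .
\]
By the Cauchy--Schwarz inequality,
\[
g_{z,J}(\omega)^2\le x_J\,\EE\big[y_J(G^\pi)\,\bar\Lambda((G^\pi)',\omega')^2\ \big|\ Z=z\big].
\]
Averaging over $z$ removes the conditioning. Then $G^\pi$ has the law of $G$, and $y_J(G)$ has mean one and is independent of $G'$. Also $\PP(O=\omega)=\PP(\cD_J)\PP(O'=\omega')$. Lemma~\ref{lem:plain} therefore gives
\[
\sum_{\omega:\,J\prec\omega}\PP(O=\omega)\sum_z\PP(Z=z)\,g_{z,J}(\omega)^2\le c_0\,(5/4)^{v(F)+a}\,\PP(\cD_J)\,x_J .
\]
By \eqref{eq:weights} and \eqref{eq:split}, $g_z(\omega)^2\le\sum_{J\prec\omega}g_{z,J}(\omega)^2/w(J)$. The empty pattern has $w(J)=1$ and $x_J\le1$. So \eqref{eq:target} is at most $c_0(1+\Xi)+o(1)$, where
\begin{equation}\label{eq:Xi}
\Xi=\sum_{J\text{ nonempty}}\frac{(5/4)^{v(F)+a}\,\PP(\cD_J)\,x_J}{w(J)} .
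\end{equation}
It remains to prove that $\Xi=o(1)$.

We first bound $x_J$. Let $M(F)$ be the maximum, over all cells, of the number of copies of $F$ in the graph $(W,S)$. For any cell, $\pi J$ fits with probability at most $(N/n)^aM(F)/\cop_n(F)$. Suppose that it fits. By \eqref{eq:dense},
\[
\PP(\cD_{\pi J}\mid\cA)\le(1+\epsilon)^{v(J)}\,\PP(\cD_{\pi J}\mid G_U=u).
\]
Given $G_U=u$, the pairs of $O$ are independent. An edge of $\pi F$ is present with probability $q_2/q$. Any other edge of $\pi J$ lies outside $S$, so it is present with probability at most $q_2$. A prescribed non-edge has its unconditional probability unless it joins a closed vertex to $U$. There are at most $v(J)|U|$ such pairs, and $(1-q_2)^{-|U|}\le1+\epsilon$. Therefore
\begin{equation}\label{eq:xJ}
x_J\le(1+\epsilon)^{2v(J)}\Big(\frac Nn\Big)^aq^{-f}\,\frac{M(F)}{\cop_n(F)} .
\end{equation}

\subsection{Summing over the Attached Trees}

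Fix $K$ and $F$, and put $\vartheta=(1+\epsilon)^2/(1-\epsilon)^2$. Since $5N/(4n)\le\epsilon^2$, the factors of \eqref{eq:Xi} and \eqref{eq:xJ} that depend on the attached trees sum to at most
\[
\sum_J\PP(\cD_J)\,\epsilon^a(1-\epsilon)^b\,\vartheta^{a+b}.
\]
Condition on $K\subseteq O$, which has probability $q_2^k$, and run the exploration in $O$ with marking probability $\epsilon$. The outcome is $J$ whenever $O\in\cD_J$ and the marks agree with those of $J$. So the sum is at most $q_2^k\,\EE\vartheta^{X}$, where $X$ is the number of new vertices reached.

The variable $X$ is dominated by a sum of $v(K)\le k$ independent copies of $Y$, the number of descendants of the root in a branching process with $\mathrm{Bin}(n,q_2)$ offspring. Since $nq_2\to\mu<1$, we have $\PP(Y\ge i)\le\PP(\mathrm{Bin}(ni,q_2)\ge i)\le e^{-\Omega(i)}$ uniformly in $n$. Thus $\EE\vartheta^Y\le\Theta$ for small $\epsilon$, and
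\begin{equation}\label{eq:Xi2}
\Xi\le\sum_{K\ne\emptyset}\ \sum_{F\subseteq K}\frac{\Theta^k\,(5/4)^{v(F)}}{w(K,F)}\;q_2^k\,q^{-f}\,\frac{M(F)}{\cop_n(F)} .
\end{equation}
Here $k\le N$, and $F$ has no path with $L$ edges.

\subsection{Summing over the Cores}

For a term of \eqref{eq:Xi2}, put
\[
k'=k-f,\qquad m'=k'-(v(K)-v(F)),\qquad s=m+m'.
\]
Every vertex of $K$ outside $F$ has degree at least two, so $2k'\ge j+2(v(K)-v(F))$. Hence
\begin{equation}\label{eq:params}
j\le2m',\qquad v(F)-f=m'-m,\qquad 1\le s\le2N .
\end{equation}
We write $X\lesssim Y$ if $X\le\Theta^k(\log n)^{c_1s}Y$ for an absolute constant $c_1$, uniformly over the terms once $n$ is large. Any fixed polynomial in $k$, and any constant raised to the power $s$, is $\lesssim1$. By \eqref{eq:binom} and \eqref{eq:params}, so are $\nu(f,s)$, $\binom{k+2m'}{2m'}$ and $1/w(K,F)$.

\paragraph{The shape of $F$.}
The core $K$ has at most $2m$ vertices of degree at least three, and their degrees sum to at most $6m$. Call a vertex of $F$ a \emph{node} if it is one of these vertices or if it carries a half-edge leaving $F$. All other vertices of $F$ have degree two in both $F$ and $K$. Every component of $F$ contains a node, because no component of $K$ is a cycle. So $F$ is a subdivision of a multigraph on its nodes, of which there are at most $2m+j\le2s$.

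Call the subdivided edges of this multigraph, together with its isolated vertices, the \emph{segments} of $F$. Each segment is a path, a cycle or a single vertex. Charge each subdivided edge half to each of its ends, and charge each isolated vertex to itself. A node of degree $d\ge3$ in $K$ receives at most $d/2$. A node of degree two in $K$ receives $1/2$ for each of its leaving half-edges. So the number of segments is at most $3m+j/2\le3m+m'$. In particular, $F\in\cF(f,s)$.

\paragraph{Two bounds on $M(F)$.}
Each graph $(W,S)$ is a subgraph of a typical graph. The number $p$ of components of $F$ is at least $v(F)-f=m'-m$, and $1/p!\le e^ss^{-p}$. Hence (T3) gives
\begin{equation}\label{eq:M1}
M(F)\lesssim\lambda^f(n/s)^{m'-m}.
\end{equation}

Next, put $\xi=(1+\epsilon)^{-2}\lambda^{-1/2}$, and give each path or cycle with $i\ge0$ edges the weight $\xi^i$. A cycle is determined by a path with one edge fewer. So by (T2), the total weight in $G[W]$ is at most $\Sigma=N\log^3n$, and $\Sigma\ge s$. A copy of $F$ is determined by its set of segments, and their weights multiply to $\xi^f$. Therefore
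\begin{equation}\label{eq:M2}
M(F)\le\xi^{-f}\sum_{i\le3m+m'}\frac{\Sigma^i}{i!}\le\xi^{-f}e^s\Big(\frac\Sigma s\Big)^{3m+m'}\lesssim\lambda^{f/2}(N/s)^{3m+m'} .
\end{equation}

Take the weighted geometric mean of \eqref{eq:M1} and \eqref{eq:M2}, with weights $3/4$ and $1/4$. After multiplication by $(s/n)^{m'}$, the powers of $s$ cancel, and we obtain
\begin{equation}\label{eq:M3}
(s/n)^{m'}M(F)\lesssim\lambda^{7f/8}(N/n)^{(3m+m')/4}\le\lambda^{7f/8}(N/n)^{s/4}.
\end{equation}

\paragraph{The final sum.}
Fix $k,f,m,m'$ and the isomorphism type of $F$. There are $\cop_n(F)$ ways to place $F$. We have $k^{m'}\le m'!\,\epsilon^{-m'}e^{\epsilon k}$, so by Lemma~\ref{lem:count} each placement extends to $\lesssim n^{k'}(s/n)^{m'}$ cores. Also $q_2^kq^{-f}=(q_2/q)^fq_2^{k'}$, where $q_2/q\to\rho^2$ and $nq_2\to\mu$, and $v(F)\le f+s$. By \eqref{eq:M3}, the corresponding terms of \eqref{eq:Xi2} sum to
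\[
\lesssim\Big(\frac54\rho^2\lambda^{7/8}\Big)^f\mu^{k'}(N/n)^{s/4}\le\mu^{7k/8}(N/n)^{s/4}.
\]
The last step uses $(5/4)^8<7<\rho^{-2}$, which gives $\frac54\rho^2\le\rho^{7/4}$.

For given $k$ and $s$, the number of choices of $f$, $m$ and the type of $F$ is at most $(k+1)\,s\,\nu(k,s)\lesssim1$. Hence
\[
\Xi\le\sum_{k\ge1}\big(\Theta\mu^{7/8}\big)^k\ \sum_{s\ge1}\big((\log n)^{c_1-A_0/4}\big)^s .
\]
Neither $\Theta$ nor $c_1$ depends on $A_0$. Choose $\epsilon$ so small that $\Theta\mu^{7/8}<1$. Then choose $A_0>4c_1$ large enough for Lemma~\ref{lem:typical}. This gives $\Xi=o(1)$. All the bounds are uniform in $Z$, which completes the proof. \qed

\end{document}
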